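# A SQUARE-ROOT LAW FOR EXTRACTING THE REAL EIGENVALUES OF RANDOMLY PERTURBED MULTIPARAMETER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear eigenvalue problem with $k$ parameters and matrices of order $n$ generically has $n^k$ complex eigenvalues, but often only the real ones are wanted. Fix $k$ and $\eta>0$, and perturb arbitrary real coefficient matrices of norm at most one by independent real Gaussian entries of variance $\mu^2/n$, where $0<\mu\le1$. We give an algorithm that, with probability at least $1-\epsilon$, finds all real eigenvalues of the perturbed problem to projective accuracy $\epsilon$. Up to a power of $\log(n/(\mu\epsilon))$, it uses $O(\mu^{-k}n^{\max(\omega,k/2)+\eta})$ bit operations, where $\omega$ is the exponent of matrix multiplication. For purely Gaussian data this is nearly matrix multiplication time when $k\le4$, and nearly linear in the expected number of real eigenvalues when $k\ge5$. The analysis rests on an estimate of $\log|\det(N+G)|$, with error $O(\log n)$, for any real matrix $N$ and a standard Gaussian matrix $G$. This estimate also proves a square-root bound for the divide and conquer search of Gu, Mengi, Overton, Xia, and Zhu on any real matrix with such a perturbation.

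**Key words.** real eigenvalue extraction, multiparameter eigenvalue problem, smoothed analysis, divide and conquer, random determinant, moment matching

**AMS subject classifications.** 65F15, 65Y20, 15A22, 60B20

## 1. Introduction.

Given matrix polynomials $P_1,\dots,P_k$ of order $n$ and degree at most $d$ in $x=(x_1,\dots,x_k)$, the multiparameter eigenvalue problem asks for the points $x$, called eigenvalues, at which

$$P_i(x)v_i=0,\qquad v_i\ne0,\qquad i=1,\dots,k. \tag{1.1}$$

When $d=1$ there are generically $q=n^k$ eigenvalues, and the operator determinants of Atkinson [1] convert (1.1) into eigenvalue problems of order $q$ built from Kronecker products. In many applications only the real eigenvalues have a meaning.

One example, with $k=2$, is the test of Gu [16] for the distance to uncontrollability. To accelerate it, Gu, Mengi, Overton, Xia, and Zhu [17] devised a divide and conquer search for the real eigenvalues of a matrix of order $q$. It makes $O(q)$ closest eigenvalue computations in the worst case and $O(\sqrt q)$ on average. The average bound assumes that the eigenvalues are independent and uniformly distributed in a disk, which, as those authors note, need not hold for Kronecker product matrices. Their operation count also assumes that each closest eigenvalue costs a bounded number of shifted solves. These solves are cheap because they reduce to Sylvester equations, a feature of two-parameter problems.

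There is reason to expect a square-root law much more generally. A real Gaussian matrix of order $q$ has about $\sqrt{2q/\pi}$ real eigenvalues [11], and the expected number of real zeros of an invariant Gaussian polynomial system is the square root of its Bézout number [22]. Nevertheless, operator determinants and homotopy methods [20] reach the real eigenvalues of (1.1) by computing all $q$ complex ones. The Newton method of Eisenmann [12] requires a definite problem. The contour method of Graf and Townsend [15] targets a region of $\mathbb C^k$, but we know of no bound below $q$ on its cost for the present task. Grid methods for real zeros [8] avoid the complex solutions, at a cost governed by a power of a condition number.

In this paper we prove a square-root law for every fixed $k$ and $d$, in the smoothed model of Spielman and Teng [23]. We take

$$P_i(x)=M_i(x)+\gamma G_i,\qquad M_i(x)=\sum_{|\alpha|\le d}x^\alpha A_{i\alpha},\qquad \gamma=\frac{\mu}{\sqrt n},\qquad 0<\mu\le1. \tag{1.2}$$

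The $A_{i\alpha}$ are arbitrary real matrices of 2-norm at most one. The $G_i$ are independent *Gaussian matrices*, by which we always mean that the entries are independent real standard normal variables. Theorem 3.5 shows that, for every fixed $\eta>0$ and with probability at least $1-\epsilon$, all eigenvalues of (1.2) in the cube $\mathcal C=[-1,1]^k$ are found to accuracy $\epsilon$ in

$$O\left(\mu^{-k}\,n^{\max(\omega,\,k/2)+\eta}\,\log^C\frac{n}{\mu\epsilon}\right) \tag{1.3}$$

bit operations. It also bounds their number by $\mu^{-k}n^{k/2}$ times a polylogarithmic factor. If $d=1$ and every coefficient is perturbed, the restriction to a cube disappears. Some hypothesis on the data is necessary, since a diagonal problem can have $n^k$ real eigenvalues.

The method has two ingredients. The first is that, on a complex line, a disk of radius $\rho$ about a real point contains only about $\rho^2/\gamma^2$ zeros of $\det P_i$, whatever $M_i$ may be. We prove this by comparing the determinant with a deterministic function that is semiconcave in the 2-norm. That function is a finite-dimensional counterpart of a formula from free probability; see Belinschi, Yin, and Zhong [4], who bound the limiting eigenvalue density. Erdős and Ji [13] give related bounds on the expected density in finite dimensions.

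The second ingredient turns this count into a reduced model of comparable order, valid on a whole cube and at the poles of $P_i^{-1}$. It combines moment matching [5], the low rank of contour integrals used by Beyn [6], and random range finding [18]. Dividing a cube into $r^{k/2}$ parts divides the order of the model by about $r$, and this balance produces (1.3). Our computational model, with Gaussian regularization and polylogarithmic precision, follows Banks, Garza-Vargas, Kulkarni, and Srivastava [2], who treat the standard eigenproblem.

Section 2 recalls the search of [17], proves the determinant estimate, and applies it to that search. Section 3 develops the new algorithm. Section 4 treats problems in which every coefficient is random and shows that the exponent $k/2$ cannot be lowered.

## 2. The divide and conquer search and random determinants.

We write $\|\cdot\|$ for the 2-norm and $\sigma_1\ge\dots\ge\sigma_n$ for the singular values, and we assume $n\ge2$.

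**2.1. The search.** Given a matrix and an interval $[l,u]$ with midpoint $\nu$, the search [17, Algorithm 4] computes an eigenvalue $\lambda$ closest to $\nu$ and records it if it is real. Let $r=|\lambda-\nu|$. The search stops if $u-l\le2r$, and otherwise continues on $[l,\nu-r]$ and $[\nu+r,u]$. We stop in the case of equality to avoid intervals of length zero.

LEMMA 2.1. *Let $t>0$, and suppose that $N_t$ eigenvalues lie within distance $t$ of $[-D,D]$. The search on $[-D,D]$ makes at most $1+2D/t+6N_t$ closest eigenvalue computations.*

*Proof.* The calls form a full binary tree. Each internal call removes an interval $(\nu-r,\nu+r)$, and these intervals are disjoint. Hence at most $D/t$ internal calls have $r\ge t$. Every other internal call finds one of the $N_t$ eigenvalues, say $\lambda$, and $\operatorname{Re}\lambda$ lies in the closure of the removed interval. For a given $\lambda$ this occurs at most twice with $r>0$, and at most once with $r=0$. The total number of calls is one more than twice the number of internal calls. ∎

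Thus it is enough to count eigenvalues near the real axis.

**2.2. A deterministic estimate of the determinant.** We begin with crude forms of standard bounds on small singular values; compare [21].

LEMMA 2.2. *Let $G$ be a Gaussian matrix of order $n$, and let $s>0$. For every complex $N$,*

$$\mathbb P(\sigma_n(N+G)\le s)\le2n^{3/2}s.$$

*For every real $N$, we also have $\mathbb P(\sigma_{n-1}(N+G)\le s)\le n^6s^4$.*

*Proof.* If $\sigma_n\le s$, some column lies within $\sqrt n\,s$ of the span of the others. Condition on those others and choose a unit vector orthogonal to them. Its inner product with the remaining column has a real or imaginary part that is normal with variance at least $1/2$. The probability for this column is therefore at most $2\sqrt n\,s$.

If $\sigma_{n-1}\le s$, then $\|(N+G)V\|\le s$ for some $n\times2$ matrix $V$ with orthonormal columns. By the Cauchy–Binet formula, some $2\times2$ submatrix of $V$ has an inverse of norm at most $n$. The corresponding two columns of $N+G$ then lie within $ns$ of the span of the other $n-2$. Given those others, the two events are independent, and each has probability at most $(ns)^2$. Now sum over pairs of columns. ∎

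For $N\in\mathbb C^{n\times n}$ define

$$\Phi(N)=\max_{s\ge0}\ \{\log\det(N^*N+sI)-s\}. \tag{2.1}$$

The next lemma is the source of the square root. Its remainder is quadratic and does not involve $n$.

LEMMA 2.3. *For every $N$ there is a complex linear functional $\ell$ such that*

$$\Phi(N+E)\le\Phi(N)+2\operatorname{Re}\ell(E)+\|E\|^2\qquad\text{for all }E\in\mathbb C^{n\times n}.$$

*Proof.* Let $s_0$ attain the maximum in (2.1), and put $W=(N^*N+s_0I)^{-1}$. Optimality gives $\operatorname{tr}W\le1$, with equality if $s_0>0$. Hence $\operatorname{tr}(WN^*N)=n-s_0$. Apply $\log\det Y\le\operatorname{tr}Y-n$ to

$$Y=W^{1/2}\big((N+E)^*(N+E)+sI\big)W^{1/2}.$$

For every $s\ge0$ this bounds $\log\det((N+E)^*(N+E)+sI)-s$ by

$$\Phi(N)+2\operatorname{Re}\operatorname{tr}(WN^*E)+\operatorname{tr}(WE^*E)+s(\operatorname{tr}W-1).$$

The third term is at most $\|E\|^2$, and the last is nonpositive. ∎

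THEOREM 2.4. *Let $G$ be a Gaussian matrix of order $n$. For every complex $N$,*

$$\mathbb E|\det(N+G)|^2\le6n^{3/2}e^{\Phi(N)}. \tag{2.2}$$

*For every real $N$ and $\tau\ge0$,*

$$\mathbb P\Big(\big|\log|\det(N+G)|-\tfrac12\Phi(N)\big|>\tau\Big)\le12n^2e^{-\tau/3}. \tag{2.3}$$

*Proof.* Expand $\det(N+G)$ in minors of $G$. Distinct minors are orthogonal random variables, and a minor of order $j$ has second moment $j!$. We obtain the known identity (compare [14])

$$\mathbb E|\det(N+G)|^2=\sum_{j=0}^nj!\,e_{n-j},$$

where $e_m$ is the $m$th elementary symmetric function of the eigenvalues of $N^*N$. Now $j^je_{n-j}\le\det(N^*N+jI)$ and $j!\le e\sqrt n\,j^je^{-j}$. Each term is thus at most $e\sqrt n\,e^{\Phi(N)}$, which proves (2.2). By Markov's inequality, the upper tail in (2.3) is at most $6n^{3/2}e^{-2\tau}$.

For the lower tail put $X=N+G$ and $a=e^{-\tau/3}$. We have

$$\det(X^TX+a^2I)^{-1/2}=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-(\|Xv\|^2+a^2\|v\|^2)/2}\,dv.$$

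The vector $Xv$ is normal with mean $Nv$ and covariance $\|v\|^2I$, so

$$\mathbb E\,e^{-\|Xv\|^2/2}=(1+\|v\|^2)^{-n/2}\exp\left(-\frac{\|Nv\|^2}{2(1+\|v\|^2)}\right).$$

Substitute $u=v/\sqrt{1+\|v\|^2}$. Then $\|u\|<1$ and $dv=(1+\|v\|^2)^{n/2+1}du$. Since $(1+y)e^{-a^2y/2}\le2/a^2$ for $y\ge0$, it follows for every $s>0$ that

$$\mathbb E\det(X^TX+a^2I)^{-1/2}\le\frac{2}{a^2}(2\pi)^{-n/2}\int_{\|u\|<1}e^{-\|Nu\|^2/2}\,du\le\frac{2}{a^2}\,e^{s/2}\det(N^TN+sI)^{-1/2}.$$

The last step inserts the factor $e^{s(1-\|u\|^2)/2}\ge1$ and extends the integral to $\mathbb R^n$. Taking the infimum over $s$ gives the bound $2a^{-2}e^{-\Phi(N)/2}$.

If $\sigma_n(X)\ge a\sqrt n$, then $\det(X^TX+a^2I)\le e\,(\det X)^2$. Lemma 2.2 and Markov's inequality therefore give

$$\mathbb P\big(|\det X|<e^{\Phi(N)/2-\tau}\big)\le2n^2a+2\sqrt e\,a^{-2}e^{-\tau}\le6n^2e^{-\tau/3}.$$

Adding the two tails proves (2.3). ∎

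**2.3. Counting zeros near a real point.** We now combine the last two results through Jensen's formula.

THEOREM 2.5. *Let $N(\zeta)$ be an $n\times n$ matrix function, holomorphic near $|\zeta|\le6$. Suppose that $N(0)$ is real and that $\|N(\zeta)-N(0)\|\le\kappa$ on this disk. Let $G$ be Gaussian and $\tau\ge0$. With probability at least $1-18n^2e^{-\tau/3}$, the function $\det(N(\zeta)+G)$ has at most $\kappa^2+3\tau$ zeros in $|\zeta|\le3$, counted with multiplicity.*

*Proof.* Take $\ell$ from Lemma 2.3 at $N(0)$, and define the holomorphic function

$$\phi(\zeta)=\det(N(\zeta)+G)\exp\big(-\ell(N(\zeta)-N(0))-\tfrac12\Phi(N(0))\big).$$

By (2.2) and Lemma 2.3, $\mathbb E|\phi(\zeta)|^2\le6n^{3/2}e^{\kappa^2}$. Hence the mean of $|\phi|^2$ on $|\zeta|=6$ is at most $e^{\kappa^2+\tau}$, except with probability $6n^{3/2}e^{-\tau}$. By (2.3), $|\phi(0)|\ge e^{-\tau}$ except with probability $12n^2e^{-\tau/3}$. When both bounds hold, Jensen's formula limits the number of zeros in $|\zeta|\le3$ to $(\kappa^2+3\tau)/(2\log2)$. ∎

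COROLLARY 2.6 (smoothed cost of the search). *Let $A$ be any real matrix of order $n$, let $G$ be Gaussian, and let $0<\mu\le1$, $D\ge1$, and $0<\epsilon<1/2$. With probability at least $1-\epsilon$, the search on $[-D,D]$ for the matrix $A+\mu n^{-1/2}G$ makes*

$$O\left(\frac{D\sqrt n}{\mu}\log\frac{Dn}{\mu\epsilon}\right)$$

*closest eigenvalue computations. The same bound holds for the number of eigenvalues in $[-D,D]$.*

*Proof.* Put $\gamma=\mu/\sqrt n$. For each $c\in\gamma\mathbb Z\cap[-D,D]$, apply Theorem 2.5 to $N(\zeta)=(A-(c+\gamma\zeta)I)/\gamma$, with $\kappa=6$ and $\tau$ a sufficiently large multiple of $\log(Dn/(\mu\epsilon))$. The disks of radius $3\gamma$ about these points cover the $\gamma$-neighborhood of $[-D,D]$. Thus $N_\gamma=O(D\tau/\gamma)$, and Lemma 2.1 applies. ∎

## 3. Fast extraction by nested reduced models.

We return to (1.2). Fix $k$, $d$, and $\eta>0$, and let $h=\lceil k/\eta\rceil$; this will be the depth of the recursion. Constants in $O(\cdot)$ depend only on these quantities. Put

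$$L=\lceil\log_2(n/(\mu\epsilon))\rceil.$$

By decreasing $\epsilon$ we may assume that $L$ exceeds any fixed constant. The degrees and precisions below are $L^{O(1)}$, and hence smaller than $2^L$.

An event holds *with high probability* if it fails with probability at most $2^{-(k+3)L}$. We use at most $2^{(k+2)L}$ such events, so all of them hold together with probability at least $1-\epsilon$. The algorithm draws one further Gaussian matrix $\Omega$ of order $n$, whose first $b$ columns we denote by $\Omega_b$. With high probability, $\|\Omega\|$ and all the $\|G_i\|$ are at most $2^{O(L)}$.

We rely on two known computational facts.

- For matrices of order $s$ with $B$-bit entries, $B\ge\log s$, products and QR factorizations cost $O(s^{\omega+\eta/2}B^{O(1)})$ bit operations [9, 10]. Here a QR factorization of $Y$ supplies an upper triangular $U$ and a matrix $Z$ with singular values in $[1/2,2]$ such that $\|Y-ZU\|\le2^{-B}$. Newton's iteration inverts a positive definite matrix of condition number at most $2^B$ within the same bound.
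- Let a subset of $\mathbb R^k$ be described by the signs of at most $B$ polynomials, of degree at most $B$ and with $B$-bit integer coefficients. In $B^{O(1)}$ bit operations one can find points of the set that meet each of its connected components, and approximate them to within $2^{-B}$ [3].

**3.1. Conditioning of the real eigenvalues.** Define the residual $f(x)=\max_i\sigma_n(P_i(x))$. The first and second derivatives of the $P_i$ are $O(1)$ on $2\mathcal C$.

LEMMA 3.1. *There is a deterministic number $\Delta_0=2^{-O(L)}$ such that the following hold with high probability.*

(i) *No eigenvalue lies on the boundary of $\mathcal C$, and distinct eigenvalues in $\mathcal C$ are at distance at least $\Delta_0$.*

(ii) *Every $x\in\mathcal C$ with $f(x)\le\Delta_0$ is within $f(x)/\Delta_0$ of an eigenvalue in $\mathcal C$.*

*Proof.* By Lemma 2.2 and the independence of the $G_i$, each fixed real $x$ satisfies

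$$\mathbb P(f(x)\le s)\le2^{O(L)}s^k. \tag{3.1}$$

If we also require that $\sigma_{n-1}(P_i(x))\le s$ for some $i$, the bound becomes $2^{O(L)}s^{k+3}$.

Let $\Delta$ be small. Suppose that some $x\in\mathcal C$ has $f(x)\le\Delta$ and $\sigma_{n-1}(P_i(x))\le\Delta$ for some $i$. The same inequalities, with $O(\Delta)$ in place of $\Delta$, then hold on a ball of radius $\Delta$. The set of points of $2\mathcal C$ satisfying them has expected volume at most $2^{O(L)}\Delta^{k+3}$. So this event has probability at most $2^{O(L)}\Delta^3$.

The same argument, applied in a layer of thickness $O(\Delta)$, shows that an eigenvalue lies within $\Delta$ of the boundary of $\mathcal C$ with probability at most $2^{O(L)}\Delta$. Choose $\Delta=2^{-O(L)}$ so that, with high probability, neither event occurs.

Now let $x\in\mathcal C$ satisfy $f(x)\le\delta$, where $\delta\ll\Delta^2$ is chosen below. Write $P_i(y)$ in the singular vector bases of $P_i(x)$. At $y=x$ its leading block of order $n-1$ has an inverse of norm at most $1/\Delta$, and its off-diagonal blocks vanish. Let $g_i(y)$ be the scalar Schur complement of the leading block.

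On a ball of radius $c\Delta$ about $x$, with $c$ a small constant, the map $g=(g_1,\dots,g_k)$ has first derivatives $O(1)$ and second derivatives $O(1/\Delta)$. Its zeros there are exactly the eigenvalues. Moreover, $\sigma_n(P_i(y))\le|g_i(y)|$, with equality at $y=x$.

Suppose that $\sigma_k(g'(x))\le\sqrt\delta$. Consider the box about $x$ with half-length $\sqrt\delta$ along the corresponding right singular vector and half-length $\delta$ in the orthogonal directions. Taylor's theorem gives $f=O(\delta/\Delta)$ on this box, whose volume is at least $\delta^{k-1/2}$. By (3.1) and Markov's inequality, the probability that such a box exists is at most $2^{O(L)}\Delta^{-k}\sqrt\delta$. We choose $\delta=2^{-O(L)}$ so that, with high probability, none exists.

Hence $\|g'(x)^{-1}\|\le\delta^{-1/2}$ at every such $x$. By the contraction principle, $g$ is injective on a ball of radius $c'\Delta\sqrt\delta$ about $x$. If $f(x)$ is at most a small multiple of $\Delta\delta$, then $g$ has a zero within $O(f(x)/\sqrt\delta)$ of $x$. This zero is within $\Delta$ of $x$, so it lies in $\mathcal C$. Take $\Delta_0$ to be a sufficiently small multiple of $\Delta\delta$. ∎

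**3.2. Moment subspaces.** In this subsection and the next we work with one polynomial $P=P_i$. Let $Q\subset\mathcal C$ be a closed cube with center $c$ and half-side $\rho$, and let

$$Q_{\mathbb C}=\{c+\rho w:\ w\in\mathbb C^k,\ |w_j|\le1\text{ for all }j\}.$$

Expand $P$ and its inverse at the center:

$$P(c+\rho w)=\sum_{|\beta|\le d}w^\beta T_\beta,\qquad P(c+\rho w)^{-1}=\sum_\alpha w^\alpha R_\alpha. \tag{3.2}$$

The moments $R_\alpha$ are real. The second series may converge only very close to $w=0$. We show that its coefficients of high degree nearly have low rank, and that they carry the information about the poles.

LEMMA 3.2. *Let $d\le t<2^L$, and let $b\le n$ satisfy*

$$b\ge\min\{n,\ C_0(t+1)^k(\rho^2/\gamma^2+L)\} \tag{3.3}$$

*for a suitable constant $C_0$. With high probability, $\|T_0^{-1}\|\le2^{O(L)}$ and*

$$R_\alpha=R_\alpha\Omega_bK_\alpha+E_\alpha\qquad(t-d<|\alpha|\le t), \tag{3.4}$$

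*where $\|K_\alpha\|\le2^{O(L)}$ and $\|E_\alpha\|\le2^{O(L)-t}$.*

*Proof.* The bound on $T_0^{-1}$ follows from Lemma 2.2. Let $w$ be one of the $(t+1)^k$ points whose coordinates are $(t+1)$st roots of unity, and put $F(\zeta)=P(c+\rho\zeta w)$. We take the constants below large enough to allow a union bound over these points.

Apply Theorem 2.5 to $M_i(c+\rho\zeta w)/\gamma$, with $\kappa=O(\rho/\gamma)$ and $\tau=O(L)$. It shows that $\det F$ has at most $m=O(\rho^2/\gamma^2+L)$ zeros in $|\zeta|\le3$.

Lemma 2.2 gives $\mathbb E\|F(\zeta)^{-1}\|^{1/2}\le2^{O(L)}$ for each $\zeta$. We may therefore assume that the integral of $\|F^{-1}\|^{1/2}$ over the disk $|\zeta|\le4$ is at most $2^{O(L)}$. Since $\det F$ has at most $nd$ zeros, there is a circle about the origin, with radius in $[2,3]$, whose distance from all of them is at least $1/(2nd+2)$. The function $\|F^{-1}\|^{1/2}$ is subharmonic away from these zeros. The submean inequality yields $\|F^{-1}\|\le2^{O(L)}$ on the circle.

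The $j$th Taylor coefficient of $F^{-1}$ is

$$R^{(j)}(w)=\sum_{|\alpha|=j}w^\alpha R_\alpha.$$

It equals the integral of $\zeta^{-j-1}F(\zeta)^{-1}/(2\pi\mathrm i)$ around the circle, minus the residues of $\zeta^{-j-1}F(\zeta)^{-1}$ at the enclosed zeros of $\det F$. The integral has norm at most $2^{O(L)-j}$. By the local Smith form, the residue at a zero of multiplicity $e$ has rank at most $e$. Thus $R^{(j)}(w)$ is within $2^{O(L)-j}$ of a matrix of rank at most $m$.

For $|\alpha|\le t$, discrete Fourier inversion gives

$$R_\alpha=(t+1)^{-k}\sum_w w^{-\alpha}R^{(|\alpha|)}(w).$$

By (3.3) and the singular value decomposition, each $R_\alpha$ with $t-d<|\alpha|\le t$ can now be written as $UV^T+E$. Here $V$ is real and has $b$ orthonormal columns, and $\|E\|\le2^{O(L)-t}$.

These matrices do not depend on $\Omega$. Hence $V^T\Omega_b$ is Gaussian, and we may assume that its inverse has norm at most $2^{O(L)}$. Then (3.4) holds with $K_\alpha=(V^T\Omega_b)^{-1}V^T$ and $E_\alpha=E-E\Omega_bK_\alpha$. ∎

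LEMMA 3.3. *Assume the conclusions of Lemma 3.2. If $z\in Q_{\mathbb C}$ and $P(z)v=\Omega_be$, then there are vectors $y_\alpha$, of norm at most $2^{O(L)}(\|v\|+\|e\|)$, such that*

$$\Big\|v-\sum_{|\alpha|\le t}R_\alpha\Omega_by_\alpha\Big\|\le2^{O(L)-t}\|v\|.$$

*Proof.* Write $z=c+\rho w$. Multiply the two expansions in (3.2), truncating the inverse at degree $t$. The terms of degree at most $t$ add up to $I$. Applying the resulting polynomial identity to $v$ gives

$$v=\sum_{|\alpha|\le t}w^\alpha R_\alpha\Omega_be-\sum_{\substack{|\alpha|\le t,\ |\beta|\le d\\|\alpha|+|\beta|>t}}w^{\alpha+\beta}R_\alpha T_\beta v.$$

Every $\alpha$ in the second sum satisfies $|\alpha|>t-d$. Substitute (3.4), and use $|w_j|\le1$ and $\|T_\beta\|\le2^{O(L)}$. ∎

The case $e=0$ shows that the moments $R_\alpha\Omega_b$ capture the eigenvectors throughout $Q$. The case $e\ne0$ is what will allow us to recurse.

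**3.3. Passing from a cube to a subcube.** Call a real matrix $S$ with $n$ rows *$p$-accurate for $(Q,b)$* if

$$\operatorname{dist}(v,\operatorname{range}S)\le2^{-p}(\|v\|+\|e\|)\quad\text{whenever }z\in Q_{\mathbb C}\text{ and }P(z)v=\Omega_be. \tag{3.5}$$

The range is taken over $\mathbb C$. The identity matrix is $p$-accurate for every $p$.

We never form $S$, since it has $n$ rows. At the outset we round the coefficients of $P$ and the matrix $\Omega$ to a sufficiently large number $L^{O(1)}$ of bits, obtaining $\tilde P=\sum x^\alpha\tilde A_\alpha$ and $\tilde\Omega$. The *reduced model* for $(S,b)$ is the Gram matrix of the columns of

$$\big[\,(\tilde A_\alpha S)_{|\alpha|\le d}\quad\tilde\Omega_b\,\big].$$

If $S$ has $s$ columns, the model has order $O(s+b)$. Our matrices $S$ will be products of at most $h$ dyadic matrices with $L^{O(1)}$-bit entries, so the models can be stored exactly.

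LEMMA 3.4. *There are constants $C_1,C_2$ with the following property. Let $Q'\subset Q$, $b'\le b$, and $p'\ge L$, and put $t=p'+C_1L$. Assume the conclusions of Lemma 3.2 for $(Q',t,b')$. Suppose that $S$ has $s$ columns, has singular values in $[2^{-h},2^h]$, and is $p$-accurate for $(Q,b)$ with $p\ge C_2Lp'$.*

*From the reduced model for $(S,b)$ one can compute a matrix $Z$, with at most $b'(t+1)^k$ columns and singular values in $[1/2,2]$, such that $SZ$ is $p'$-accurate for $(Q',b')$. The cost, including that of the new reduced model, is $(s+b)^{\omega+\eta/2}L^{O(1)}$.*

*Proof.* Use the expansions (3.2) for $Q'$, and put $X_\alpha=R_\alpha\Omega_{b'}$. Let $\Pi$ be the orthogonal projector onto the range of $S$.

Since $\|T_0^{-1}\|\le2^{O(L)}$, we have $\|P^{-1}\|\le2^{O(L)}$ on a polydisk $|w_j|\le2^{-O(L)}$. The corresponding points lie in $Q'_{\mathbb C}\subset Q_{\mathbb C}$. There (3.5) gives $\|(I-\Pi)P^{-1}\Omega_{b'}\|\le2^{O(L)-p}$. Cauchy's estimates imply, for $|\alpha|\le t$,

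$$\|X_\alpha\|\le2^{O(Lt)},\qquad\|(I-\Pi)X_\alpha\|\le2^{O(Lt)-p}. \tag{3.6}$$

The moments satisfy

$$T_0X_0=\Omega_{b'},\qquad T_0X_\alpha=-\sum_{0\ne\beta\le\alpha}T_\beta X_{\alpha-\beta}\quad(\alpha\ne0).$$

Replace every $X_\alpha$ by $SY_\alpha$, and solve these equations for the $Y_\alpha$ in the least squares sense, in order of increasing degree. The normal equations can be formed from the reduced model, and their condition number is at most $2^{O(L)}$.

Let $B_\alpha=T_0X_\alpha$, and let $\hat B_\alpha$ be the right-hand side actually used. Then $T_0SY_\alpha$ is the orthogonal projection of $\hat B_\alpha$ onto the range of $T_0S$. Consequently

$$\|SY_\alpha-X_\alpha\|\le\|T_0^{-1}\|\big(\|\hat B_\alpha-B_\alpha\|+\|T_0\|\,\|(I-\Pi)X_\alpha\|\big).$$

Errors thus grow by a factor of at most $2^{O(L)}$ from one degree to the next. With $L^{O(1)}$ bits, the rounding errors in the data and in each solve contribute less than $2^{-p}$ per step. Together with (3.6), this gives

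$$\|SY_\alpha-X_\alpha\|\le2^{O(Lt)-p}. \tag{3.7}$$

Place the $Y_\alpha$ side by side. If there are at least $s$ columns, take $Z=I$. Otherwise take $Z$ from a thin QR factorization with error at most $2^{-p}$. By Lemma 3.3 and (3.7), $SZ$ satisfies (3.5) for $(Q',b')$ with the factor

$$2^{O(L)-t}+2^{O(Lt)-p}.$$

This is at most $2^{-p'}$ if we choose first $C_1$ and then $C_2$ large enough.

The new model is obtained from the old one by multiplying its blocks by $Z$ and $Z^T$ and discarding the last $b-b'$ columns of $\tilde\Omega_b$. Altogether we have used $L^{O(1)}$ matrix operations of order $O(s+b)$. ∎

**3.4. The algorithm and its cost.** Let $r$ be the least power of four with $r\ge n^{1/h}$, and let $\hat\mu$ be the greatest power of two with $\hat\mu\le\mu$. Level zero consists of $\mathcal C$. For $1\le j\le h$, level $j$ is the subdivision of $\mathcal C$ into cubes of half-side $\rho_j=\hat\mu r^{-j/2}$. Thus $\rho_j^2/\gamma^2\le nr^{-j}$.

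Choose a power of two $\theta=2^{-O(L)}$ with $\theta\le2^{-h-5}\epsilon\Delta_0^2$. For a sufficiently large constant $C_3$, set

$$p_h=C_3L,\qquad p_{j-1}=C_2Lp_j,\qquad t_j=p_j+C_1L,$$

$$b_0=n,\qquad b_j=\min\{n,\ \lceil C_0(t_j+1)^k(nr^{-j}+L)\rceil\}.$$

Since $h$ is fixed, all the $p_j$ and $t_j$ are $L^{O(1)}$. The $b_j$ are nonincreasing and satisfy (3.3).

---

**Algorithm 1** Real eigenvalue extraction by nested reduced models

**Call:** $\Lambda\leftarrow$ `Extract`$(P_1,\dots,P_k,\mu,\epsilon)$.

**Input:** The coefficients of the perturbed polynomials (1.2), the noise level $\mu$, and a tolerance $\epsilon$.

**Output:** A list $\Lambda$ of approximations to the eigenvalues in $\mathcal C$.

1. Draw $\Omega$. For each $i$, attach to $\mathcal C$ the reduced model of $P_i$ with $S_i=I$ and $b=n$.
2. For $j=1,\dots,h$, for each cube of level $j$, and for each $i$, compute a reduced model from that of the parent cube. Use Lemma 3.4 with $p'=p_j$ and $b'=b_j$.
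3. For each cube $Q$ of level $h$, find points meeting every connected component of
$$\mathcal E_Q=\{x\in Q:\ \sigma_{\min}(\tilde P_i(x)S_i)\le\theta\text{ for }i=1,\dots,k\}.$$
Approximate these points to within $\epsilon\Delta_0/16$.
4. Group the points that lie within $\Delta_0/2$ of one another, and return one point from each group.

---

THEOREM 3.5 (smoothed cost of Algorithm 1). *Fix $k,d\ge1$ and $\eta>0$. There is a constant $C$ such that the following holds for all $n\ge2$, $0<\mu\le1$, and $0<\epsilon<1/2$, and for all real matrices $A_{i\alpha}$ of norm at most one. With probability at least $1-\epsilon$, over the perturbation in (1.2) and the random choices of the algorithm:*

(i) *The perturbed problem has $O\big(\mu^{-k}n^{k/2}\log^C(n/(\mu\epsilon))\big)$ eigenvalues in $[-1,1]^k$.*

(ii) *The output of Algorithm 1 is in one-to-one correspondence with these eigenvalues, and corresponding points are within distance $\epsilon$.*

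(iii) *The number of bit operations is bounded by (1.3).*

*Proof.* Level $j\ge1$ has at most $(2/\mu)^kr^{jk/2}$ cubes, and $r^h\le4^hn$. The number of events needed is therefore within our allowance. Assume the conclusions of Lemma 3.1, and those of Lemma 3.2 for all cubes and all $i$. By induction and Lemma 3.4, each matrix $S_i$ at level $j$ is $p_j$-accurate and has singular values in $[2^{-j},2^j]$. It has at most $(nr^{-j}+1)L^{O(1)}$ columns.

Let $x$ be an eigenvalue in a cube $Q$ of level $h$. Apply (3.5) with $e=0$ to a unit null vector of $P_i(x)$. It gives

$$\sigma_{\min}(\tilde P_i(x)S_i)\le2^{O(L)-p_h}\le\theta,$$

provided that $C_3$ is large enough. Hence $x\in\mathcal E_Q$.

Conversely, every $x\in\mathcal E_Q$ has $f(x)\le2^{h+1}\theta$. By Lemma 3.1 it lies within $\epsilon\Delta_0/16$ of an eigenvalue in $\mathcal C$. The balls of this radius about distinct eigenvalues are disjoint, so each component of $\mathcal E_Q$ lies in just one of them. Step 3 therefore produces a point within $\epsilon\Delta_0/8$ of each eigenvalue, and every point it produces is that close to some eigenvalue. Since the eigenvalues are $\Delta_0$ apart, step 4 retains exactly one point for each. This proves (ii).

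At level $h$ the reduced models have order $L^{O(1)}$. The condition that defines $\mathcal E_Q$ says that none of the matrices

$$S_i^T\tilde P_i(x)^T\tilde P_i(x)S_i-\theta^2I$$

is positive definite. It can be expressed through the signs of their leading principal minors. Step 3 thus costs $L^{O(1)}$ operations and yields $L^{O(1)}$ points for each of $O(\mu^{-k}n^{k/2})$ cubes. This proves (i). Step 4 can be done at a cost of $L^{O(1)}$ per point, by sorting the points into a grid of mesh comparable to $\Delta_0$.

It remains to bound steps 1 and 2. Step 1 costs $n^{\omega+\eta/2}L^{O(1)}$. Put $u=r^{j-1}$, so that $1\le u\le4^hn$. By Lemma 3.4, the total work at level $j$ is at most

$$\mu^{-k}r^{k/2}\,u^{k/2}(n/u)^{\omega}\,n^{\eta/2}L^{O(1)}.$$

The expression $u^{k/2}(n/u)^\omega$ is monotone in $u$, and hence is $O(n^\omega+n^{k/2})$. Finally, $r^{k/2}\le2^kn^{k/(2h)}\le2^kn^{\eta/2}$. Summing over the $h$ levels proves (iii). ∎

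## 4. Problems in which every coefficient is random.

For $d=1$ it is natural to use homogeneous coordinates and to seek all points $[x_0:\dots:x_k]$ of real projective space such that

$$\det(x_0A_{i0}+\dots+x_kA_{ik})=0,\qquad i=1,\dots,k. \tag{4.1}$$

We measure the distance between projective points by the angle between the corresponding lines.

COROLLARY 4.1. *Fix $k$ and $\eta>0$, and let $0<\mu\le1$ and $0<\epsilon<1/2$. Let $A_{ij}=B_{ij}+\mu n^{-1/2}G_{ij}$, where the $B_{ij}$ are real with norm at most one and the $G_{ij}$ are independent Gaussian matrices. With probability at least $1-\epsilon$, all real solutions of (4.1) can be listed, each once and to accuracy $\epsilon$, within the bound (1.3). Their number satisfies the bound in Theorem 3.5(i).*

*Proof.* The standard tail bound $\mathbb P(\|G\|>2\sqrt n+s)\le e^{-s^2/2}$ shows that, except with probability $\epsilon/(k+2)$, all the $\|A_{ij}\|$ are at most a fixed number $K=O(\sqrt L)$, with $K\ge1$.

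For each $j$, consider the chart $x_j=1$ and condition on the matrices $G_{il}$ with $l\ne j$. After division by $K$, the problem has the form (1.2) with noise level $\mu/K$. Apply Theorem 3.5 with tolerance $\epsilon/(k+2)$. The factor $K^k$ is absorbed in the power of the logarithm.

The cubes of the $k+1$ charts cover projective space and overlap only on their boundaries. By Lemma 3.1 these boundaries contain no solutions. ∎

For purely Gaussian data the size of the output can be computed exactly.

PROPOSITION 4.2. *If the $A_{ij}$ are independent Gaussian matrices, the expected number of real solutions of (4.1) is*

$$\left(\frac{\sqrt\pi\,\Gamma((n+1)/2)}{\Gamma(n/2)}\right)^k\sim\left(\frac{\pi n}{2}\right)^{k/2}.$$

*Proof.* The quantity in parentheses on the left, which we call $E_n$, is the expected number of real eigenvalues of a Gaussian pencil [11]. Let $\mathcal Z_i$ be the real zero set of the $i$th determinant. The $\mathcal Z_i$ are independent, and their distributions are orthogonally invariant.

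The kinematic formula [19] states that independent uniformly rotated hypersurfaces $\mathcal Z_1,\dots,\mathcal Z_k$ of $\mathbb{RP}^k$ meet, on average, in

$$\prod_i\frac{\operatorname{vol}\mathcal Z_i}{\operatorname{vol}\mathbb{RP}^{k-1}}$$

points. Taking all but one of the hypersurfaces to be hyperplanes shows that each factor has expectation $E_n$. Independence completes the proof. ∎

Corollary 4.1 applies to this model with $B_{ij}=0$ and $\mu=1$, after scaling. Recall that $2\le\omega<2.38$ [7]. For $k\le4$, the real eigenvalues are therefore found in nearly matrix multiplication time. For $k\ge5$, the exponent of $n$ exceeds that of the expected output size only by the arbitrarily small $\eta$.

## 5. Concluding remarks.

The $O(\sqrt q)$ behavior that [17] derives from a model of the spectrum also follows from a model of the data, and it extends to any fixed number of parameters. We close with one variant and two limitations.

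**5.1. Counting linear solves.** The correctness proof holds for any fixed depth $h$. With $h=1$, the least squares problems in Lemma 3.4 are ordinary linear systems with the matrices $P_i(c)$. The method then needs only $\mu^{-k}n^{k/2}L^{O(1)}$ solves and products with the coefficient matrices. For $k=1$ this bounds the number of shifted solves in the model (1.2), without any assumption on the convergence of inverse iteration or the Arnoldi method.

**5.2. The role of the perturbation.** The eigenvalues computed are those of the perturbed problem. The cost is polylogarithmic in $1/\epsilon$ but polynomial in $1/\mu$, and diagonal problems show that it must deteriorate as $\mu\to0$. The lower tail in Theorem 2.4 uses the Gaussian distribution, and we have not treated other distributions. The exponent $C$ is large. We have not implemented Algorithm 1 and make no claim about its practical speed.

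**5.3. The distance to uncontrollability.** Our theorems do not settle the average cost of the search for the particular Kronecker product matrix of [17]. That matrix records the values of $\alpha$ for which two Hamiltonian matrices $H(\alpha)$ and $H(\alpha+s)$, formed from the same system $(A,B)$, have a common eigenvalue. Independent unstructured perturbations destroy this form.

Some assumption on the system is needed there as well. For real diagonal $A$ and $B$, with entries $a_i$ and $b_i$, the eigenvalues of $H(\alpha)$ at the test level $\delta$ are

$$\pm\big((\alpha-a_i)^2+b_i^2-\delta^2\big)^{1/2}.$$

Each pair $(i,j)$ then gives a real linear equation for $\alpha$. For generic such data the Kronecker product matrix has $n^2$ distinct real eigenvalues, so listing them takes at least $n^2$ closest eigenvalue computations. Whether a Gaussian perturbation of $(A,B)$ reduces this number to nearly $n$ remains open.
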